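# Optimal Regret Transfer for Learning to Defer Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral policy learned from confounded data is trained on a surrogate loss but judged by its causal regret, which the data do not identify. Li et al. (2026) connect the two by a square-root bound. Their bound compares with a heuristic oracle, and their surrogate depends on the unknown sharp bounds. We construct a new causal target and a $[0,1]$-valued loss that uses only observed data. Let $\Delta$ be its excess risk and $W^*$ the minimax regret over all randomized deferral policies. For any $\epsilon\in(0,1]$, the learned policy has worst-case regret at most $(1+\epsilon)W^*+K\Delta$. In every compatible causal model, the square root of its regret is also within $\sqrt{K\Delta}$ of the oracle's. Here $K=O(\Lambda/(\eta\epsilon))$, where $\Lambda$ is the confounding level and $\eta$ is the overlap. We prove that this order is optimal in both inequalities among all $[0,1]$-valued losses of the observed data.

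## Introduction

When the expert who produced a dataset saw information that was never recorded, the data determine the value of each treatment only up to an interval. Learning to defer (L2D) lets a policy hand such cases back to the expert. These policies are trained on surrogate losses, so their guarantees rest on converting surrogate risk into causal regret.

The CTLD framework of Li et al. (2026) builds a probabilistic target from the intervals and fits it by cross-entropy. Its main theorem states that

$$\mathrm{Reg}(\pi_g)-\mathrm{Reg}(\pi^*)\le \frac{U_{\max}}{\sqrt2}\sqrt{R(g)-R^*},\tag{1}$$

where $\pi^*$ is the policy defined by the target. This leaves three gaps. The oracle $\pi^*$ has no regret guarantee. The square root remains even when the data settle every decision. Finally, the risk $R$ involves the true intervals, so a separate assumption on their estimation rate is needed.

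We close these gaps by changing the target and the loss. Our contributions are:

- **A near-minimax causal target.** Its oracle is within a factor $1+\epsilon$ of the best randomized deferral policy. It is learned, together with all nuisance functions, by minimizing one loss of the observed data.
- **A stronger regret transfer.** The transfer to $(1+\epsilon)W^*$ is linear. In the comparison with the oracle, the square-root term is weighted by the oracle's own regret and vanishes with it (Theorem 1).
- **Matching lower bounds.** No bounded loss improves the order of our constant in $\Lambda$, $\eta$ or $\epsilon$. The slack $\epsilon$, the remaining square root and the use of randomization are all necessary (Theorem 2).

## Related Work

**Causal Policy Learning.** Kallus and Zhou (2021) and Hess et al. (2025) optimize worst-case objectives under the marginal sensitivity model. Manski (2007) and Stoye (2007) derive randomized minimax-regret rules for known intervals; see also Cui (2021). Our Proposition 1 is a quantitative form of a special case of Stoye's problem.

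Under partial identification, the closest transfer results are those of Pu and Zhang (2021) and Hruza et al. (2026, Theorem 5.1). These bounds are linear. However, they compare with the best *deterministic* rule, whose worst-case regret can be $2W^*$, and their losses depend on the unknown intervals. They do not compare the learned and oracle policies within the true causal model.

**Surrogate Regret Bounds.** In supervised learning, linear transfer holds for consistent polyhedral losses (Frongillo and Waggoner 2021) and for some smooth convex losses (Cao et al. 2025; Mohri and Zhong 2026). The square-root lower bounds of Frongillo and Waggoner (2021) and Mao, Mohri, and Zhong (2024) assume smoothness and curvature of the loss. Ours assumes neither, because the obstruction comes from confounding. Bounds that improve with the oracle's loss are known for contextual bandits (Foster and Krishnamurthy 2021).

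**Learning to Defer under Hidden Confounding.** Gao and Yin (2025) use worst-case importance weights, Ghoummaid and Shalit (2024) use costs derived from sharp bounds, and Li et al. (2026) introduce probabilistic causal targets. We follow the last approach.

## Our Method

### Problem Setup

We observe independent copies of $(X,A,Y)\sim P$, with $A\in\{0,1\}$, $Y=Y(A)$ and $Y(0),Y(1)\in[0,1]$. Write $e_a(x)=P(A=a\mid X=x)\in(0,1)$.

**Assumption 1** (Marginal Sensitivity Model; Tan 2006). *There is a hidden $U$ with $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X,U$. The odds of treatment given $(X,U)$ are within a factor $\Lambda\ge1$ of the odds given $X$.*

A *compatible model* is a joint law that satisfies Assumption 1 and induces $P$. Let $Q_a(x)=\mathbb E[Y(a)\mid X=x]$. Deferral reproduces the historical expert, so its value $Q_\perp(x)=m(x)=\mathbb E[Y\mid X=x]$ is identified. A policy assigns probabilities $\pi_j(x)$ to the decisions $j\in\{0,1,\perp\}$. Define

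$$\mathrm{Reg}(\pi)=\mathbb E\Big[\max_jQ_j(X)-\sum_j\pi_j(X)Q_j(X)\Big],\qquad W(\pi)=\sup\mathrm{Reg}(\pi),\qquad W^*=\inf_\pi W(\pi),$$

where the supremum is over compatible models. We write $z_\pm=\max(\pm z,0)$, set $0/0=0$, and usually suppress $x$.

### Minimax-Target Learning to Defer

The construction has three steps: the sharp bounds, a causal target built from them, and a loss that learns this target.

**Sharp Bounds.** For $q\in[0,1]$, let $\phi_q^\pm(y)=q+\Lambda^{\pm1}(y-q)_+-\Lambda^{\mp1}(q-y)_+$, and set

$$\rho_a^+=\min_q\mathbb E[\phi^+_q(Y)\mid X,A=a],\qquad \rho_a^-=\max_q\mathbb E[\phi_q^-(Y)\mid X,A=a].$$

With $\mu_a=\mathbb E[Y\mid X,A=a]$, the sharp bounds on $Q_a$ (Dorn and Guo 2023) are

$$l_a=e_a\mu_a+(1-e_a)\rho_a^-,\qquad u_a=e_a\mu_a+(1-e_a)\rho_a^+.$$

Every measurable choice of $(Q_0,Q_1)\in[l_0,u_0]\times[l_1,u_1]$ arises from a compatible model (Appendix A). Hence $W(\pi)$ and $W^*$ are the expectations of their pointwise versions $W_x$ and $W_x^*$. Put $\theta=(l_0,u_0,l_1,u_1,m)$, and let $\Theta\subset[0,1]^5$ be the set of such vectors with $l_a\le u_a$.

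**Causal Target Construction.** We measure everything from the best guaranteed value $L=\max(l_0,l_1,m)$:

$$\alpha_a=(u_a-L)_+,\qquad \beta_a=L-l_a,\qquad \delta=L-m,\qquad \gamma_a=\alpha_a+\beta_{1-a},$$

$$\bar\alpha=\max(\alpha_0,\alpha_1),\qquad T=\gamma_0+\gamma_1,\qquad G=\frac{\beta_0\beta_1-\alpha_0\alpha_1}{T},\qquad S=\min(\gamma_0,\gamma_1,\bar\alpha).$$

The sign of $G$ will decide whether deferral is useful, and $S$ gives the scale of the unavoidable regret.

Fix $\epsilon\in(0,1]$ and let $t=\epsilon/16$. The target consists of four coins, each given by a success mass and a failure mass.

| Coin $i$ | Success mass $s_i$ | Failure mass $f_i$ |
|---|---|---|
| act | $\gamma_1$ | $\gamma_0$ |
| $a\in\{0,1\}$ | $(\alpha_a-\alpha_{1-a})_+$ | $\alpha_{1-a}+\beta_a+\delta$ |
| gate | $G_+$ | $G_-+\delta+tS$ |

Coin $i$ has weight $w_i=s_i+f_i$ and target probability $\tilde p_i=s_i/w_i$. A decision is made by flipping the coins independently:

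- **Gate fails.** Take action 1 if "act" succeeds, and action 0 otherwise.
- **Gate succeeds.** Take action 1 if coin 1 succeeds. Otherwise take action 0 if coin 0 succeeds. Otherwise defer.

Let $N$ and $D$ denote these two branches when they are run with the probabilities $\tilde p$.

**Definition 1** (Link). *Let $\psi_t$ be the distribution function of the sum of independent uniform variables on $[t/2,1-t/2]$ and $[-t/4,t/4]$. Given predictions $g_i(x)\in[0,1]$, the policy $\pi_g$ uses success probability $\psi_{1/2}(g_{\rm gate})$ for the gate and $\psi_t(g_i)$ for the other coins. The oracle $\pi^*$ is the policy with $g_i=\tilde p_i$.*

**L2D Policy Learning.** If $\theta$ were known, we could minimize

$$\Gamma(\theta;g)=\sum_i\big[s_i(1-g_i)^2+f_ig_i^2\big].$$

The excess risk of this loss is the *target error*

$$\mathcal E(g)=\mathbb E\sum_iw_i(g_i-\tilde p_i)^2.$$

To remove the dependence on $\theta$, we first add a term that does not involve $g$:

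$$\Phi_g(\theta)=\Gamma(\theta;g)-\sum_iw_i-8H,\qquad H=\frac{\alpha_0^2+\alpha_1^2+\beta_0^2+\beta_1^2}{2T}+\bar\alpha-S+4(\alpha_0+\alpha_1+7L).$$

Lemma 2 shows that $\Phi_g$ is concave on $\Theta$, and that an absolute constant $C_0$ bounds its size and its Lipschitz constant. Let $\nabla\Phi_g$ be its supergradient of least norm.

The model outputs 18 numbers at each $x$, which we collect in $g$. They are the four $g_i$, a vector $\hat\theta\in\Theta$, and a nuisance vector $\nu=(\hat e_1,\hat q_a^\pm,\hat\rho_a^\pm)$. Here $\hat q_a^\pm,\hat\rho_a^\pm\in[0,1]$, and $\hat e_1=1-\hat e_0\in[\eta,1-\eta]$ for a given $\eta\in(0,1/2]$. With $I_a=\mathbb I\{A=a\}$, define

$$Z_a^\pm=I_aY+(1-I_a)\hat\rho_a^\pm+I_a\frac{1-\hat e_a}{\hat e_a}\big(\phi^\pm_{\hat q_a^\pm}(Y)-\hat\rho_a^\pm\big),\qquad Z=(Z_0^-,Z_0^+,Z_1^-,Z_1^+,Y),$$

$$\ell_{\rm nuis}(\nu)=\sum_a\Big\{4\Big(\frac{I_a}{\hat e_a}+\log\hat e_a\Big)+\frac{I_a}{\eta}\sum_\pm\Big[(\hat\rho_a^\pm)^2+(\pm3-2\hat\rho_a^\pm)\,\phi^\pm_{\hat q_a^\pm}(Y)\Big]\Big\}.$$

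The $Z_a^\pm$ are the scores of Dorn, Guo, and Kallus (2025). The bracket in $\ell_{\rm nuis}$ adapts the joint loss for quantiles and expected shortfall of Fissler and Ziegel (2016).

**Definition 2** (Observable Loss). *Let*

$$\ell_0(g;A,Y)=\Phi_g(\hat\theta)+\nabla\Phi_g(\hat\theta)\cdot(Z-\hat\theta)+C_0\,\ell_{\rm nuis}(\nu).$$

*With $B=\sup|\ell_0|$, put $\ell=(\ell_0+B)/(2B)\in[0,1]$. The surrogate risk is $R(g)=\mathbb E\,\ell(g(X);A,Y)$. Its infimum over measurable $g$ is $R^*$, and $\Delta(g)=R(g)-R^*$.*

Scoring by a tangent plane goes back to Savage (1971). Here the nuisance loss is sized so that its excess risk pays for the whole bias of $Z$.

### An Illustrative Comparison

Take the intervals $[5,15]$ and $[8,18]$ of Li et al. (2026), on their outcome scale. The CTLD target is about $(0.39,0.61;0.54)$ whatever the expert's value $m$, and its largest entry selects action 1. This has worst-case regret $7$ when $m=14$. The best deterministic decision then has worst-case regret $4$. Branch $D$, which defers with probability $0.7$, attains the minimax value $2.8$.

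For $m<11.5$ the minimax rule is instead $N$, which never defers. The minimax deferral probability therefore jumps from $0$ to $0.7$ at $m=11.5$. Our gate smooths this jump.

**Algorithm 1: Minimax-target learning to defer**

*Input:* data, $\Lambda$, $\eta$, $\epsilon$, and a model class $\mathcal G$.

1. Form the loss $\ell$ of Definition 2.
2. Compute $\hat g\in\arg\min_{g\in\mathcal G}\sum_{k=1}^n\ell(g(X_k);A_k,Y_k)$.
3. Return the policy $\pi_{\hat g}$ of Definition 1.

## Theoretical Guarantees

We first analyze the components of the method (Propositions 1–3). They combine into the **regret-transfer bound** (Theorem 1). We then prove its **optimality** (Theorem 2) and derive a **generalization bound** (Theorem 3). Assumption 1 holds throughout.

**Assumption 2** (Overlap). *$\eta\le e_1(X)\le1-\eta$ almost surely.*

Only the results about observable losses use this assumption, and Theorem 2 shows that they need it. We make no margin, density or nuisance-rate assumption.

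**Proposition 1** (Quality of the Branches). *At every $x$, we have $S/2\le W_x^*\le \min(S,T/4)$, and*

$$W_x(N)\le W_x^*+2G_+,\qquad W_x(D)\le W_x^*+2(G_-+\delta).$$

The proof is in Appendix B. Thus the gate's masses bound the cost of choosing the wrong branch.

**Proposition 2** (Target Error Controls Regret). *For every $g$ and every compatible model,*

$$\Big|\sqrt{\mathrm{Reg}(\pi_g)}-\sqrt{\mathrm{Reg}(\pi^*)}\Big|\le\sqrt{160\,\mathcal E(g)/\epsilon},\qquad W(\pi_g)\le(1+\epsilon)W^*+160\,\mathcal E(g)/\epsilon .$$

The proof is in Appendix C.

**Proposition 3** (The Observable Loss Controls Target Error). *Under Assumption 2, $R$ has a minimizer with $g_i=\tilde p_i$, and $\mathcal E(g)\le2B\,\Delta(g)$ for every $g$. Moreover, $B\le C_1\Lambda/\eta$ for an absolute constant $C_1$.*

The proof is in Appendix D. Substituting Proposition 3 into Proposition 2 gives our main result, with $C=320C_1$.

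**Theorem 1** (Regret-Transfer Bound). *Under Assumption 2, let $K=C\Lambda/(\eta\epsilon)$, where $C$ is an absolute constant. For every $g$ and every compatible model,*

$$\Big|\sqrt{\mathrm{Reg}(\pi_g)}-\sqrt{\mathrm{Reg}(\pi^*)}\Big|\le\sqrt{K\Delta(g)},\tag{2}$$

$$W(\pi_g)\le(1+\epsilon)W^*+K\Delta(g).\tag{3}$$

*In particular, $W(\pi^*)\le(1+\epsilon)W^*$, and*

$$\mathrm{Reg}(\pi_g)-\mathrm{Reg}(\pi^*)\le2\sqrt{K\,\mathrm{Reg}(\pi^*)\,\Delta(g)}+K\Delta(g).$$

The last bound is linear whenever the oracle has zero regret. This includes every problem in which the intervals determine the best decision, however wide they are.

**Remark** (Comparison with a known target). In the setting of (1), the surrogate is cross-entropy against the true target. Let $\Delta_{\rm ce}$ be the excess cross-entropy of the coin probabilities of $\pi_g$ against those of our $\pi^*$. Let $U_{\max}$ bound the conditional regret of each decision. Then

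$$\mathrm{Reg}(\pi_g)-\mathrm{Reg}(\pi^*)\le\min\Big\{\frac{U_{\max}}{\sqrt2}\sqrt{\Delta_{\rm ce}},\ \ 2\sqrt{U_{\max}\mathrm{Reg}(\pi^*)\Delta_{\rm ce}}+U_{\max}\Delta_{\rm ce}\Big\}.$$

Indeed, $\Delta_{\rm ce}$ is the KL divergence between the two joint laws of $X$ and the coins. The first term follows from Pinsker's inequality. The second follows from the triangle inequality in $L^2$ and $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le\mathrm{KL}(P_1\|P_2)$. So our near-minimax oracle also satisfies (1) with the same constant.

To state optimality, define a *scheme* to be any output set, any $[0,1]$-valued loss of the output and $(A,Y)$, and any link from outputs to distributions on $\{0,1,\perp\}$. A scheme may depend on $\Lambda$, $\eta$ and $\epsilon$. We assume that its risk has a minimizer for each $P$, and $\pi^*$ denotes the policy of a chosen minimizer. The range $[0,1]$ fixes the scale of the loss.

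**Theorem 2** (Optimality). *Let $\Lambda>1$, $\eta\le1/3$ and $\epsilon\in(0,1]$. Let $\zeta\ge0$ satisfy $\zeta(0)=0$ and $\zeta(\Delta)=o(\sqrt\Delta)$ as $\Delta\to0$. Each hypothesis below is required for all $P$ satisfying Assumption 2, all compatible models and all $g$. There is an absolute $c>0$ such that every scheme obeys the following.*

*(a) If $W(\pi^*)\le(1+\epsilon)W^*$ and $\mathrm{Reg}(\pi_g)-\mathrm{Reg}(\pi^*)\le\sqrt{KW^*\Delta(g)}+\zeta(\Delta(g))$, then $K\ge c\Lambda/(\eta\epsilon)$.*

*(b) If (3) holds, then $K\ge c\Lambda/(\eta\epsilon)$.*

*(c) Suppose only that $W(\pi^*)=0$ whenever $W^*=0$. Then $\mathrm{Reg}(\pi_g)-\mathrm{Reg}(\pi^*)\le\zeta(\Delta(g))$ cannot hold. If the link is deterministic, it cannot hold for any function $\zeta$ that is continuous and zero at $0$.*

The proof is in Appendix E. The conclusion of Theorem 1 implies the hypothesis of (a) with $8K$ in place of $K$. Both (2) and (3) therefore have constants of optimal order. Letting $\epsilon\to0$ shows that neither is possible with an exactly minimax oracle. By (c), the linear oracle comparisons of supervised learning fail for every $\Lambda>1$, and an argmax link admits no oracle comparison for an observable loss.

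**Theorem 3** (Generalization Bound). *Under Assumption 2, with probability at least $1-\xi$, Algorithm 1 satisfies*

$$W(\pi_{\hat g})\le(1+\epsilon)W^*+K\Big(\inf_{g\in\mathcal G}\Delta(g)+4\mathcal R_n(\ell\circ\mathcal G)+\sqrt{2\log(2/\xi)/n}\Big),$$

*where $\mathcal R_n$ is the Rademacher complexity.*

*Proof.* Since $\ell\in[0,1]$, symmetrization and McDiarmid's inequality bound the uniform deviation of the empirical risk by $2\mathcal R_n(\ell\circ\mathcal G)+\sqrt{\log(2/\xi)/(2n)}$. Apply this to $\hat g$ and to a comparator, and use (3). ∎

If $\mathcal G$ contains a minimizer of $R$ and $\mathcal R_n=O(n^{-1/2})$, the remainder is $O(n^{-1/2})$. A square-root transfer gives $O(n^{-1/4})$ from the same estimate.

## Conclusion

We determined the optimal regret transfer for learning to defer under hidden confounding, up to absolute constants. One observable loss gives both a linear bound against $(1+\epsilon)$ times the minimax regret and a comparison with the oracle in every compatible model. The optimal constant for each is $\Theta(\Lambda/(\eta\epsilon))$. The results concern two treatments and a valid choice of $\Lambda$. The joint loss is not convex, and we have not studied its optimization or its empirical performance.

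## References

Cao, Y.; Bao, H.; Feng, L.; and An, B. 2025. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*.

Cui, Y. 2021. Individualized decision-making under partial identification: Three perspectives, two optimality results, and one paradox. arXiv:2110.10961.

Dorn, J.; and Guo, K. 2023. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 118(544).

Dorn, J.; Guo, K.; and Kallus, N. 2025. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA*.

Fissler, T.; and Ziegel, J. F. 2016. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44(4).

Foster, D. J.; and Krishnamurthy, A. 2021. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.

Frongillo, R.; and Waggoner, B. 2021. Surrogate regret bounds for polyhedral losses. *NeurIPS*.

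Gao, R.; and Yin, M. 2025. Confounding-robust deferral policy learning. *AAAI*.

Ghoummaid, M.; and Shalit, U. 2024. When to act and when to ask: Policy learning with deferral under hidden confounding. *NeurIPS*.

Hartman, P. 1959. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9(3).

Hess, K.; Frauen, D.; Melnychuk, V.; and Feuerriegel, S. 2025. Efficient and sharp off-policy learning under unobserved confounding. arXiv:2502.13022.

Hruza, J.; Morzywołek, P.; Zeitler, J.; Bhatt, S.; and Sachs, M. C. 2026. Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853.

Kallus, N.; and Zhou, A. 2021. Minimax-optimal policy learning under unobserved confounding. *Management Science*, 67(5).

Li, Y.; Liu, L.; Wang, X.; Mao, Z.; Wu, J.; and Bao, W. 2026. A causal target for learning to defer under hidden confounding.

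Manski, C. F. 2007. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 139(1).

Mao, A.; Mohri, M.; and Zhong, Y. 2024. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968.

Mohri, M.; and Zhong, Y. 2026. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742.

Pu, H.; and Zhang, B. 2021. Estimating optimal treatment rules with an instrumental variable: A partial identification learning approach. *JRSS-B*, 83(2).

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *JASA*, 66(336).

Stoye, J. 2007. Minimax regret treatment choice with incomplete data and many treatments. *Econometric Theory*, 23(1).

Tan, Z. 2006. A distributional approach for causal inference using propensity scores. *JASA*, 101(476).

## Appendix A: The Identified Set

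This fact is known (Dorn and Guo 2023; Dorn, Guo, and Kallus 2025). We include the argument because our lower bounds use discrete outcomes.

Fix $x$, and let $P_a$ be the law of $Y$ given $A=a$. By Assumption 1 and Bayes' rule, the law of $Y(a)$ given $A=1-a$ has a density $w\in[\Lambda^{-1},\Lambda]$ with respect to $P_a$. For each $q$, its mean is $q+\mathbb E_{P_a}[w(Y-q)]$, which lies between $\mathbb E_{P_a}\phi_q^-$ and $\mathbb E_{P_a}\phi_q^+$. Hence $Q_a\in[l_a,u_a]$.

For attainment, let $\tau=\Lambda/(1+\Lambda)$. Write $P_a=\tau P_a'+(1-\tau)P_a''$, where $P_a''$ is any mixture of the normalized upper and lower tails of $P_a$ of mass $1-\tau$. Given $A$, draw a binary $U$ equal to $A$ with probability $\tau$. Draw $Y(a)$ from $P_a'$ if $U=a$, and from $P_a''$ otherwise.

This model is compatible, and the law of $Y(a)$ given $A=1-a$ is $\Lambda^{-1}P_a+(1-\Lambda^{-1})P_a''$. For the upper tail, $w=\Lambda$ above a $\tau$-quantile and $w=\Lambda^{-1}$ below it, so the upper bound is attained. The lower tail attains the lower bound in the same way. In particular, $\rho_a^\pm\in[0,1]$. The two mixtures can be chosen separately, so they fill the rectangle. ∎

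## Appendix B: Proof of Proposition 1

Shift all values so that $L=0$. Then $-\beta_a\le Q_a\le\alpha_a$, $m=-\delta$, and $\max_jQ_j=\max(Q_0,Q_1,0)$. Every decision distribution $p$ therefore satisfies

$$W_x(p)\le p_\perp\delta+\max\{p_0\gamma_1+p_\perp\alpha_1,\ \ p_1\gamma_0+p_\perp\alpha_0,\ \ p_0\beta_0+p_1\beta_1\}.\tag{4}$$

If $\bar\alpha=0$, a decision attaining $L$ has no regret, so $W_x^*=S=0$. Then (4) gives $W_x(N)\le2G$ and $W_x(D)\le\delta$, as required.

Now let $\bar\alpha>0$. Since $\tilde p_0\tilde p_1=0$, both branches are symmetric in the two labels, and we may assume $\alpha_1=\bar\alpha$. Put

$$b=\alpha_1+\beta_1\ge\gamma_0,\qquad \omega_N=\gamma_0\gamma_1/T,\qquad \omega_D=\alpha_1\gamma_0/b.$$

Expanding gives

$$\gamma_0\alpha_1-\gamma_1\beta_1=\gamma_1\alpha_0-\gamma_0\beta_0=-TG,\qquad \omega_N-\omega_D=\gamma_0G/b,$$

$$(\gamma_0\beta_0+\gamma_1\beta_1)/T=\omega_N+G,\qquad(\gamma_0\alpha_1+\gamma_1\alpha_0)/T=\omega_N-G.$$

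*Upper bounds.* Branch $N$ has $p_a=\gamma_a/T$, so (4) gives $W_x(N)\le\omega_N+G_+$. Branch $D$ has $p_0=0$ and $p_1=(\alpha_1-\alpha_0)/(b+\delta)$. For it, the first entry of the maximum in (4) is at most $\alpha_1(\gamma_0+\delta)/b\le\omega_D+\delta$. The other two are at most $\alpha_0+p_1\beta_1\le\omega_D$. Thus $W_x(D)\le\omega_D+2\delta$.

*Lower bounds.* Let $Q^{(a)}$ be the corner with $Q_a=u_a$ and $Q_{1-a}=l_{1-a}$. The best value there is $\alpha_a$.

If $G\le0$, give $Q^{(1)}$ and $Q^{(0)}$ the weights $\gamma_0/T$ and $\gamma_1/T$. The best value averages $\omega_N-G$. Each action averages at most $-G$, and deferral at most $0$. Hence

$$W_x(p)\ge\omega_N+p_\perp|G|.\tag{5}$$

If $G>0$, both $\beta_a$ are positive, so $\delta=0$. Use the weights $\beta_1/b$ and $\alpha_1/b$. The best value averages $\omega_D$. Action 1 and deferral average $0$, and action 0 averages at most $-TG/b$. Hence

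$$W_x(p)\ge\omega_D+p_0\,TG/b.\tag{6}$$

So $W_x^*=\omega_N$ if $G\le0$, and $W_x^*=\omega_D$ if $G>0$. In both cases $W_x^*=\min(\omega_N,\omega_D)$. The bounds on the branches follow from $|\omega_N-\omega_D|\le|G|$. The bounds on $W_x^*$ follow from

$$\tfrac12\min(\gamma_0,\gamma_1)\le\omega_N\le\min(\gamma_0,\gamma_1,T/4),\qquad \frac S2\le\frac{\alpha_1\gamma_0}{\alpha_1+\gamma_0}\le\omega_D\le\alpha_1.\qquad∎$$

## Appendix C: Proof of Proposition 2

**Lemma 1** (One Coin). *Let $0<t\le1/2$ and $k_t=1/(t(1-t))$. Let $F\ge0$ be affine on $[0,1]$, with slope at most $M$ in absolute value. For all $z,p\in[0,1]$,*

$$F(\psi_t(z))\le\frac{F(p)}{1-t}+k_tM(z-p)^2,\tag{7}$$

$$\Big|\sqrt{F(\psi_t(z))}-\sqrt{F(\psi_t(p))}\Big|\le\sqrt{k_tM}\,|z-p|.\tag{8}$$

*Proof.* Since $\psi_t(1-z)=1-\psi_t(z)$, we may assume that $F$ is nondecreasing. Adding a nonnegative constant to $F$ preserves both inequalities, so it suffices to treat $F(z)=z$.

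We have $\psi_t(z)\le(z-t/4)_+/(1-t)$ and $z-t/4\le p+(z-p)^2/t$. This gives (7).

The density $\psi_t'$ is $2k_t$-Lipschitz on $\mathbb R$. Thus $0\le\psi_t(p+h)\le\psi_t(p)+h\psi_t'(p)+k_th^2$ for all real $h$. The discriminant gives $\psi_t'(p)^2\le4k_t\psi_t(p)$. Therefore $\psi_t(p+h)\le(\sqrt{\psi_t(p)}+\sqrt{k_t}|h|)^2$, which gives (8). ∎

Fix $x$ and a compatible model. Put $E_i=w_i(g_i-\tilde p_i)^2$ and $E=\sum_iE_i$. The conditional regret $r$ is nonnegative and affine in each of the four coin probabilities $z_i$. Note that $|Q_a-m|\le\alpha_a+\beta_a+\delta\le\bar\alpha+\beta_a+\delta=w_a$. The absolute slopes of $r$ are bounded as follows.

- In $z_{\rm act}$, by $|Q_1-Q_0|\le w_{\rm act}$.
- In $z_0$, by $|Q_0-m|\le w_0$.
- In $z_1$, by $|Q_1-m|+z_0|Q_0-m|$. If $z_0\le2\tilde p_0$, this is at most $\alpha_1+\beta_1+\delta+2(\alpha_0-\alpha_1)_+\le2w_1$.

The condition $z_0\le2\tilde p_0$ holds for both $z_0=\tilde p_0$ and $z_0=\psi_t(\tilde p_0)$.

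*The linear bound.* Apply (7) to the coins act, 0 and 1, in this order. For any gate probability $\sigma$,

$$r\le(1-t)^{-3}\big[(1-\sigma)W_x(N)+\sigma W_x(D)+2k_t(E_{\rm act}+E_0+E_1)\big].\tag{9}$$

By Proposition 1, $(1-\sigma)W_x(N)+\sigma W_x(D)\le W_x^*+2F(\sigma)$, where $F(\sigma)=(1-\sigma)G_++\sigma(G_-+\delta)$. The slope of $F$ is at most $w_{\rm gate}$ in absolute value.

If $G\le0$, then $F(\tilde p_{\rm gate})=0$. If $G>0$, then $\delta=0$ and $F(\tilde p_{\rm gate})=tSG/(G+tS)\le2tW_x^*$. Applying (7) with parameter $1/2$ gives

$$F(\psi_{1/2}(g_{\rm gate}))\le4tW_x^*+4E_{\rm gate}.$$

Since $2k_t\ge8$, we obtain

$$r(\pi_g)\le(1-t)^{-3}\big[(1+8t)W_x^*+2k_tE\big]\le(1+16t)W_x^*+3E/t.$$

The last step uses $t\le1/16$. The function $(1+8t)(1-t)^{-3}$ is convex, so it is enough to check $t=0$ and $t=1/16$. Take expectations and then the supremum over models.

*The comparison with the oracle.* Replace $g_i$ by $\tilde p_i$ in the order act, 0, 1, gate, and use (8) at each step. The first three steps change $\sqrt r$ by at most $\sqrt{k_tE_{\rm act}}$, $\sqrt{k_tE_0}$ and $\sqrt{2k_tE_1}$.

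At the last step, (9) holds with zero errors. By Proposition 1, the values of $r$ at $\sigma=0$ and $\sigma=1$ both lie between $0$ and

$$(1-t)^{-3}(S+2|G|+2\delta)\le(1-t)^{-3}w_{\rm gate}/t.$$

This bounds the slope in $\sigma$. Since $k_{1/2}=4$, Cauchy–Schwarz gives

$$\big(\sqrt{r(\pi_g)}-\sqrt{r(\pi^*)}\big)^2\le\Big(4k_t+\frac{4}{t(1-t)^3}\Big)E\le\frac{10E}{t}=\frac{160E}{\epsilon}.$$

The triangle inequality in $L^2(P_X)$ completes the proof. ∎

## Appendix D: Proof of Proposition 3

**Lemma 2** (Concavity). *For every $g$, the function $\Phi_g$ is concave on $\Theta$. It is bounded by an absolute constant $C_0$ and is $C_0$-Lipschitz in the Euclidean norm.*

*Proof.* We use a difference-of-convex decomposition, in the manner of Hartman (1959). First treat $(\alpha_0,\alpha_1,\beta_0,\beta_1,\delta)$ as free nonnegative variables. Let $J$ be the first term of $H$, and let $H_0=J+\bar\alpha-S$. The functions

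$$J,\qquad J+G=\frac{(\beta_0+\beta_1)^2+(\alpha_0-\alpha_1)^2}{2T},\qquad J-G=\frac{(\beta_0-\beta_1)^2+(\alpha_0+\alpha_1)^2}{2T}$$

are convex, since each is a sum of squares divided by a nonnegative linear function. Hence $J+G_\pm=\max(J,J\pm G)$ is convex. So are $\bar\alpha-S=\max(0,\bar\alpha-\gamma_0,\bar\alpha-\gamma_1)$ and $tS+(\bar\alpha-S)=t\bar\alpha+(1-t)(\bar\alpha-S)$.

It follows that $f+H_0$ is convex when $f$ is zero or any of the eight masses. Each such function is $4$-Lipschitz in each variable. Indeed, the partial derivatives of $J$, $S$ and $\bar\alpha-S$ are at most $1$ in size, and those of $G$ are at most $5/4$. Thus $f+H_0$ is a supremum of affine functions with slopes in $[-4,4]$.

Now substitute $\alpha_a=\max(u_a,L)-L$, $\beta_a=L-l_a$ and $\delta=L-m$. Each of these affine functions becomes convex in $\theta$ after adding

$$4\big(\max(u_0,L)+\max(u_1,L)+5L\big)=H-H_0,$$

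because the convex functions $\max(u_a,L)$ and $L$ then have nonnegative coefficients. So $H$ and every $f+H$ are convex in $\theta$. They are also bounded and Lipschitz with absolute constants. Finally,

$$\Phi_g=-\sum_f\big[(1-\lambda_f)(f+H)+\lambda_fH\big],$$

where $\lambda_f\in[0,1]$ is the coefficient of the mass $f$ in $\Gamma$. ∎

In particular, $\|\nabla\Phi_g\|_2\le C_0$. Fix $x$, and let $\nu^*$ consist of the true $e_1$, the optimizers $q$ that define $\rho_a^\pm$, and the true $\rho_a^\pm$. Expectations in the rest of this appendix are conditional on $x$.

**Lemma 3** (Bias). *For every $\nu$, we have $\|\mathbb EZ-\theta\|_1\le\mathbb E\,\ell_{\rm nuis}(\nu)-\mathbb E\,\ell_{\rm nuis}(\nu^*)$.*

*Proof.* The last coordinate of $Z$ is unbiased. Fix an action and a sign, and drop their indices. Write $\mathbb E[\phi^\pm_{\hat q}(Y)\mid A=a]=\rho\pm\kappa$, where $\kappa\ge0$. Let $v=e/\hat e$ and $s=|\hat\rho-\rho|\le1$. The bias of this coordinate of $Z$ is

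$$(\hat\rho-\rho)(1-v)\pm e\,\frac{1-\hat e}{\hat e}\,\kappa,$$

which has size at most $s|v-1|+e\kappa/\eta$. The corresponding bracketed term of $\ell_{\rm nuis}$ has excess risk

$$\frac e\eta\big[s^2+(3\mp2\hat\rho)\kappa\big]\ge s^2+e\kappa/\eta.$$

The propensity term for this action has excess risk $4(v-1-\log v)$, and we assign half of it to each sign. For $|\lambda|\le1/2$, the inequality $\log((1-\lambda)v)\le(1-\lambda)v-1$ gives

$$v-1-\log v\ge\lambda(v-1)+\lambda+\log(1-\lambda)\ge\lambda(v-1)-\lambda^2.$$

Taking $\lambda=\frac s2\,\mathrm{sign}(v-1)$ yields $s|v-1|\le2(v-1-\log v)+s^2/2$. Sum over actions and signs. ∎

By concavity, the tangent plane of $\Phi_g$ at $\hat\theta$ lies above $\Phi_g(\theta)$. Together with Lemma 3, this gives

$$\mathbb E\,\ell_0\ \ge\ \Phi_g(\theta)-C_0\|\mathbb EZ-\theta\|_1+C_0\,\mathbb E\,\ell_{\rm nuis}(\nu)\ \ge\ \Phi_g(\theta)+C_0\,\mathbb E\,\ell_{\rm nuis}(\nu^*).$$

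Equality holds at $(\hat\theta,\nu)=(\theta,\nu^*)$. Also, $\Phi_g(\theta)-\Phi_{\tilde p}(\theta)=\sum_iw_i(g_i-\tilde p_i)^2$. So $(\tilde p,\theta,\nu^*)$ minimizes the conditional risk, and integrating over $x$ gives $2B\Delta(g)\ge\mathcal E(g)$.

Finally, $|\phi_q^\pm|\le2\Lambda$ and $|\log\hat e_a|\le1/\eta$. Thus $Z$ and $\ell_{\rm nuis}$ are $O(\Lambda/\eta)$, and so is $B$. ∎

## Appendix E: Proof of Theorem 2

**Two families of laws.** We use a single covariate value and set $P(A=1)=\eta$. Define

$$d=\frac{\eta(1-\Lambda^{-1})}2,\qquad c_\Lambda=\frac{(1-\eta)(\Lambda+\Lambda^{-1})}2,\qquad r_0=\frac{\eta}{(1-\eta)(1+\Lambda)},\qquad \varrho=\frac\eta{c_\Lambda}.$$

Then $d/c_\Lambda\le r_0\le\frac1{2(1+\Lambda)}$ and $\varrho\le\min(1/2,\,3\eta/\Lambda)$. For (a) and (b), it therefore suffices to show $K\ge c/(\varrho\epsilon)$.

For $v\in[-1,1]$, let $Y$ given $A=1$ take the values $0,\frac12,1$ with probabilities

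$$r_0-vd/c_\Lambda,\qquad 1-2r_0,\qquad r_0+vd/c_\Lambda.$$

Given $A=0$, let $Y=\frac12$ in family I, and let $Y\sim\mathrm{Bernoulli}(\frac12)$ in family II.

The extreme atoms given $A=1$ have mass at most $1/(1+\Lambda)$, so $q=\frac12$ attains both $\rho_1^\pm$. In family II, $\rho_0^\pm=\frac12\pm\frac12(1-\Lambda^{-1})$. Substituting gives the identified sets

$$Q_1-m\in[dv-d,\,dv+d],\qquad Q_0-m\in\begin{cases}\{-\varrho dv\}&\text{in family I},\\ [-\varrho dv-d,\,-\varrho dv+d]&\text{in family II}.\end{cases}$$

In both families $T\le4d$, so $W^*\le d$.

**A bound valid for every loss.** The risk of a fixed output $g$ is affine in $v$. Its slope is $\lambda(g)=\varrho d\,[\ell(g;1,1)-\ell(g;1,0)]\in[-\varrho d,\varrho d]$.

Take a grid $v_0<\dots<v_n$ with step $h$. Let $g^j$ be the chosen minimizer at $v_j$, and let $p^j$ be its policy. Let $\Delta_j$ be the excess risk of $g^{j-1}$ at $v_j$, and let $\Delta_j'$ be that of $g^j$ at $v_{j-1}$. Then $\Delta_j+\Delta_j'=h(\lambda(g^{j-1})-\lambda(g^j))$. Telescoping and Cauchy–Schwarz give

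$$\sum_j(\Delta_j+\Delta_j')\le2\varrho dh,\qquad \sum_j\Big(\sqrt{\Delta_j}+\sqrt{\Delta_j'}\Big)\le2\sqrt{\varrho d\,(v_n-v_0)}.\tag{10}$$

As the grid is refined, the excess risks tend to zero uniformly. Hence $\sum_j(\zeta(\Delta_j)+\zeta(\Delta_j'))\to0$ whenever $\zeta(\Delta)=o(\sqrt\Delta)$.

**Part (c).** Use family I on $[-1,1]$. At both ends $W^*=0$, which forces $p_0^0=1$ and $p_1^n=1$.

At $v_j$, take the model with $Q_1=u_1$ and compare $p^{j-1}$ with the oracle $p^j$. At $v_{j-1}$, take the model with $Q_1=l_1$ and compare $p^j$ with the oracle $p^{j-1}$. The two excess regrets add up to

$$d(2+h)(p_1^j-p_1^{j-1})-\varrho dh\,(p_0^j-p_0^{j-1}).\tag{11}$$

The sum of (11) over $j$ is at least $2d$. This contradicts $\sum_j(\zeta(\Delta_j)+\zeta(\Delta_j'))\to0$.

If the link is deterministic, some step has $p_1^{j-1}=0$ and $p_1^j=1$. At that step (11) is at least $2d$, while $\Delta_j+\Delta_j'\le2\varrho dh\to0$. This proves the second claim.

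**Part (a).** Applying the hypothesis to the sum of (11), and refining the grid, gives $2d\le\sqrt{Kd}\cdot2\sqrt{2\varrho d}$. Thus $K\ge1/(2\varrho)$, which suffices when $\epsilon>1/100$.

For $\epsilon\le1/100$, use family II on $[-16\epsilon,16\epsilon]$. Here $L=m$, and

$$\alpha_1=d(1+v),\quad\beta_1=d(1-v),\quad\alpha_0=d(1-\varrho v),\quad\beta_0=d(1+\varrho v),\quad G=-\tfrac12d(1-\varrho)v.$$

At both endpoints $|G|\ge4\epsilon d$, and the oracle's worst-case regret is at most $W^*+\epsilon d$.

At the right endpoint, (5) gives $p_\perp^n\le1/4$.

At the left endpoint, (6) with the labels exchanged gives $2Gp_1^0\le\epsilon d$, so $p_1^0\le1/8$. The regret at the corner $Q^{(1)}$ gives

$$d(1-16\epsilon)(1-p_1^0+p_0^0)\le(1-p_1^0)\alpha_1+p_0^0\beta_0\le(1+\epsilon)d.$$

Hence $p_0^0\le p_1^0+1/4$, and so $p_\perp^0\ge1/2$.

The choice $Q_0=Q_1=m+d/2$ is compatible at every grid point, and under it the regret is $p_\perp d/2$. Compare $p^{j-1}$ with $p^j$ at $v_j$, sum over $j$, and refine the grid. By (10),

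$$d/8\le\sqrt{Kd}\cdot2\sqrt{32\varrho d\epsilon}.$$

Therefore $K\ge1/(8192\,\varrho\epsilon)$.

**Part (b).** In family I, take the one-step grid from $-1$ to $1$. The minimizer at $-1$ plays action 0. At $v=1$ this has worst-case regret at least $2d$, while $W^*=0$ and $\Delta_1\le4\varrho d$. Thus $K\ge1/(2\varrho)$, which suffices when $\epsilon>1/6$.

For $\epsilon\le1/6$, use family I on $[0,1]$ with $n=\lfloor1/(6\epsilon)\rfloor\ge1/(12\epsilon)$ steps, so that $h\ge6\epsilon$. On this interval, Appendix B gives $W^*=d(1-v^2)/2$. The two extreme values of $Q_1$ give

$$W(p)\ge\max\{(1-p_1)\,d(1+v),\ \ p_1\,d(1-v)\}.$$

Applying (3) to $g^{j-1}$ at $v_{j-1}<1$ yields $p_1^{j-1}\le(1+v_{j-1})/2+\epsilon$. At $v_j$, the same policy therefore has

$$W(p^{j-1})\ge d(1+v_j)\Big(\frac{1-v_j}2+\frac h2-\epsilon\Big)\ge W^*+d\Big(\frac h2-\epsilon\Big).$$

Since $W^*\le d/2$, inequality (3) forces $K\Delta_j\ge d(h/2-3\epsilon/2)\ge dh/4$. Summing over $j$ and using (10) gives $K\ge n/(8\varrho)\ge1/(96\,\varrho\epsilon)$. ∎
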